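\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem,a4wide}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{leftmargin=*,label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\res}{\mathbin{\llcorner}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Lagrangians with jumps of finite area]{Flows and least action for Lagrangians with jumps of finite area}
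\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Hamiltonians that depend smoothly on position, momentum and a discontinuous medium. The medium is a bounded $SBV$ function whose approximate gradient is locally bounded and $BV$, and whose jump set has locally finite area. We prove that for every area-strict regularization, including the embedding into generalized smooth functions, the trajectories converge in measure, as long as they remain bounded, to one and the same almost everywhere flow. This flow is unique under a bounded compression condition. For Tonelli Lagrangians that are affine in the medium, its impacts obey Snell's law and, in the first order case, families of minimizers with bounded phase space density follow it. Mollifying the Hamiltonian instead of the Lagrangian can violate both statements. The area assumption cannot be dropped: there are $BV$ potentials in the plane, with arbitrarily fast decaying jumps, for which no area-strict regularization has a convergent sequence of flows.
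\end{abstract}

\maketitle
\tableofcontents

\section{Introduction: classical limits of singular Lagrangian mechanics}

A particle that meets a potential step, or a ray that passes from one grain of a material to the next, feels a force which is a measure and not a function. The obvious way to describe its motion is to smooth the step, solve the equations, and let the width of the smoothing tend to zero. Marsden \cite{Mar} made this the definition of the flow of a distributional Hamiltonian. However, the limit may fail to exist or may depend on the smoothing, and Kunzinger et al.~\cite{KOSV} showed that a limit of smooth flows need not satisfy the group law.

Frederico, Giordano, Bryzgalov and Lazo \cite{FGBL} avoid the limit. They embed the discontinuous coefficients of a Lagrangian into generalized smooth functions (GSF), which are defined by nets of smooth functions, and they derive the Euler--Lagrange, D'Alembert and Pontryagin equations in that setting. One of their motivations is the failure of the variational theorems in Marsden's theory. Their work raises two questions. Do these generalized equations determine an ordinary dynamics, independent of the embedding? If so, is it the dynamics selected by least action for the original discontinuous Lagrangian?

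The results known to us are of two kinds. For a \emph{smooth} interface, impact laws are described in \cite{Tul,TaoJin}, and regularized orbits can be followed through finitely many nondegenerate impacts: see \cite{RRT} for steep billiard potentials, \cite{GhGo} for step potentials and \cite{HaTr} for hybrid optimal control. Necessary conditions for an optimal trajectory at a Lipschitz interface are given in \cite{BBN}. For \emph{rough} data, the theory of DiPerna--Lions \cite{DPL}, Bouchut \cite{Bou} and Ambrosio \cite{Amb} gives a unique and stable almost everywhere flow when the force is $BV$. Champagnat and Jabin \cite{ChJa} treat bounded forces in $H^{3/4}$. A jump of the potential is outside all these classes, since it lies a full derivative below a $BV$ force.

In this paper we extend the almost everywhere theory to such jumps. The Hamiltonian is $H(q,p,m(q))$, where $H$ is smooth and the medium $m$ is a bounded $SBV$ function with $\nabla m\in L^\infty_{\rm loc}\cap BV_{\rm loc}$. We call a smoothing of $m$ \emph{area-strict} if the area of its graph converges; the embedding of \cite{FGBL} has this property. We prove the following.
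\begin{enumerate}
\item Suppose that the jump set has locally finite area. It may be dense, and it need not be smooth near any of its points. Then all area-strict regularizations have the same limit flow, in the sense of convergence in measure and up to escape to infinity. Almost every trajectory has finitely many impacts, and the flow is characterized without reference to any regularization (Thm.~\ref{thm:main}, Cor.~\ref{cor:local}).
\item Suppose also that $H$ comes from a Tonelli Lagrangian that is affine in the medium. Then the impact law is Snell's (Thm.~\ref{thm:snell}); this includes higher order Lagrangians and control-affine systems. In the first order case, every bounded equi-Lipschitz family of minimizers with bounded phase space density follows the flow (Thm.~\ref{thm:action}). Mollifying the Hamiltonian, on the other hand, can create a mirror in the Euclidean plane (Example~\ref{ex:mirror}).
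\item Without finite area the convergence can fail, for all area-strict regularizations at once and along all subsequences. This happens for piecewise constant $BV$ potentials in the plane whose jumps decay as fast as we like (Thm.~\ref{thm:sharp}).
\end{enumerate}

The proof does not follow single regularized orbits, which cannot be controlled near a rough interface. We resolve the impacts by a change of time, as in the graph completions of Bressan and Rampazzo \cite{BrRa}, and pass to the limit in the law of the resulting curves. The limit is identified with a continuity theorem of Rindler and Shaw \cite{RiSh}. Uniqueness uses the chain rule of \cite{ADM,ACM} and the splitting argument of \cite{Amb}. Counting the crossings of a jump set is also an ingredient of Jabin's work \cite{Jab} on $SBV$ vector fields.

Sec.~\ref{sec:basic} contains the definitions and the two theorems that we quote. The flow is constructed in Sec.~\ref{sec:flow}, the variational results are in Sec.~\ref{sec:action}, and the counterexample is in Sec.~\ref{sec:sharp}. In Sec.~\ref{sec:ex} we consider granular media and return to the models of \cite{FGBL}. Apart from the two quoted theorems, we use only measure theory and standard facts on $BV$ functions from \cite{AFP}.

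\section{Basic notions}\label{sec:basic}

We write $\Leb$ for Lebesgue measure, $\Ha^k$ for Hausdorff measure and $f_\#$ for the push-forward. Matrices carry the Euclidean norm. The constant $C$ may change from line to line and never depends on $\eps$.

\subsection{Media and their regularizations}

Let $m\in BV_{\rm loc}(\R^d,\R^N)$. Its \emph{jump set} $J$ consists of the points $q$ for which there are a unit vector $\nu$ and values $m^+\ne m^-$ such that, as $\delta\to0^+$,
\begin{equation}\label{eq:blow}
m(q+\delta y)\to m^\pm\quad\text{on }\{\pm\nu\cdot y>0\},\quad\text{in }L^1_{\rm loc}(\R^d).
\end{equation}
We set $[m]:=m^+-m^-$ and $m^s:=m^-+s[m]$. Nothing below changes if $(m^+,m^-,\nu)$ is replaced by $(m^-,m^+,-\nu)$.

Up to an $\Ha^{d-1}$-null set, $J$ is covered by countably many graphs $\Sigma=\{h=0\}$, where $h(q)=q_d-g(q_1,\dots,q_{d-1})$ in suitable orthonormal coordinates and $g$ is $C^1$ and Lipschitz. On each graph there are traces $m^\pm_\Sigma$ such that
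\begin{equation}\label{eq:trace}
\frac1\delta\int_0^\delta|m(x\pm re_d)-m_\Sigma^\pm(x)|\dd r\to0\quad\text{in }L^1_{\rm loc}(\Sigma).
\end{equation}
At $\Ha^{d-1}$-a.e.~point of $J\cap\Sigma$ one can take $(m^+,m^-,\nu)=(m_\Sigma^+,m_\Sigma^-,\nabla h/|\nabla h|)$. See \cite[Ch.~3]{AFP}.

\begin{defn}\label{def:medium}
Fix a compact convex set $M\subset\R^N$.
\begin{enumerate}
\item A \emph{medium} is a function $m\in BV_{\rm loc}(\R^d,M)$ such that
\[
Dm=\nabla m\,\Leb+[m]\otimes\nu\,\Ha^{d-1}\res J,\qquad \nabla m\in L^\infty_{\rm loc}\cap BV_{\rm loc}.
\]
It has \emph{finite area} if $\Ha^{d-1}\res J$ is locally finite.
\item An \emph{area-strict regularization} of $m$ is a net $m_\eps\in C^\infty(\R^d,M)$ such that, as $\eps\to0$, $m_\eps\to m$ in $L^1_{\rm loc}$ and $\sqrt{1+|\nabla m_\eps|^2}\,\Leb\to|(\Leb,Dm)|$ vaguely.
\end{enumerate}
\end{defn}

We fix arbitrary Borel representatives, with $m$ valued in $M$ and $\nabla m$ locally bounded. For example, if $\{E_1,\dots,E_k\}$ is a partition of $\R^d$ into sets of locally finite perimeter and the $m_i:\R^d\to M$ are smooth, then $\sum 1_{E_i}m_i$ is a medium of finite area.

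\begin{lem}\label{lem:embed}
Let $\psi_\eps\in C_c^\infty(\R^d)$ have supports shrinking to $\{0\}$, with $\int\psi_\eps=1$ and $\int|\psi_\eps|\to1$. Assume that $\psi_\eps\ge0$, or that the medium $m$ takes values in a compact subset of the interior of $M$. Then $m*\psi_\eps$, for $\eps$ small, is an area-strict regularization.
\end{lem}

\begin{proof}
The kernel $\psi_\eps$ differs by $o(1)$ in $L^1$ from the probability density $|\psi_\eps|/\int|\psi_\eps|$. Hence $m*\psi_\eps$ has values in $M$ and tends to $m$ in $L^1_{\rm loc}$. Moreover
$|(1,\nabla(m*\psi_\eps))|\le|(\Leb,Dm)|*|\psi_\eps|$, and the right hand side tends vaguely to $|(\Leb,Dm)|$. Lower semicontinuity of the total variation gives the opposite bound.
\end{proof}

The mollifiers that define the embedding of distributions into GSF in \cite[Sec.~2]{FGBL} satisfy these assumptions. Equations whose coefficients are obtained by composition with an embedded medium are thus represented by the nets of equations studied below.

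\subsection{Two known theorems}

The first is a special case of \cite[Thm.~1]{RiSh}.

\begin{thm}\label{thm:RS}
Let $(m_\eps)$ be an area-strict regularization of a medium $m$, and let $\Omega$ be an open ball with $|Dm|(\partial\Omega)=0$. Let $\phi(q,\mu,\xi)$ be continuous on $\overline\Omega\times M\times(\R\times\R^{N\times d})$ and positively $1$-homogeneous in $\xi$. Then
\[
\int_\Omega\phi(q,m_\eps,(1,\nabla m_\eps))\dd q\to\int_\Omega\phi(q,m,(1,\nabla m))\dd q+\int_{J\cap\Omega}\int_0^1\phi(q,m^s,(0,[m]\otimes\nu))\dd s\dd\Ha^{d-1}.
\]
\end{thm}

A bounded vector field $Y$ on an open subset of $\R^n$, whose divergence is a Radon measure, has normal traces $\Tr^\pm Y$ on oriented rectifiable hypersurfaces. On a $C^1$ graph $\Sigma=\{h=0\}$, oriented by $\nabla h$, they are given by
\begin{equation}\label{eq:normal}
\dv(1_{\{\pm h>0\}}Y)\res\Sigma=\pm\Tr^\pm Y\,\Ha^{n-1}\res\Sigma.
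\end{equation}
The second theorem is the chain rule of \cite{ADM,ACM} in a case without Cantor parts; see also \cite[Sec.~1.3]{BiGu}.

\begin{thm}\label{thm:ADM}
Let $\BB\in BV_{\rm loc}\cap L^\infty$ be a vector field, $w\in L^\infty$ a scalar function and $S$ an oriented countably $(n-1)$-rectifiable set. Assume that $\dv(w\BB)$ is a Radon measure concentrated on $S$, and that $\dv\BB$ is the sum of $a\Leb$ and of a measure concentrated on $S$. Then, for smooth $F:\R\to\R$,
\[
\dv(F(w)\BB)=(F(w)-wF'(w))\,a\Leb+\bigl(F(w^+)\Tr^+\BB-F(w^-)\Tr^-\BB\bigr)\Ha^{n-1}\res S,
\]
where $w^\pm$ are bounded functions with $\Tr^\pm(w\BB)=w^\pm\Tr^\pm\BB$.
\end{thm}

Taking $F(w)=\sqrt{w^2+\delta^2}$, for which $|F-wF'|\le\delta$, and letting $\delta\to0$, we get
\begin{equation}\label{eq:abs}
\dv(|w|\BB)=\bigl(\sgn(\Tr^+\BB)\,|\Tr^+(w\BB)|-\sgn(\Tr^-\BB)\,|\Tr^-(w\BB)|\bigr)\Ha^{n-1}\res S.
\end{equation}

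\subsection{How typical curves meet the jump set}

Adapting a term of \cite{AGS}, we call \emph{test plan} a finite measure $\eta$ on uniformly bounded, uniformly Lipschitz curves $q:[0,T]\to\R^d$ such that $q(t)_\#\eta\le C\Leb$ for all $t$. The first part of the next lemma is in the spirit of Fuglede's theory of exceptional curves \cite{Fug}.

\begin{lem}\label{lem:plan}
Let $\eta$ be a test plan and $m$ a medium.
\begin{enumerate}
\item\label{it:count} For every Borel set $A$, $\int\#\{t\mid q(t)\in A\}\dd\eta\le C\,\Ha^{d-1}(A)$.
\item\label{it:side} For $\eta$-a.e.~curve the following holds at every $t_0$ with $q(t_0)\in J$. If the right derivative $v$ of $q$ exists at $t_0$, then $v\cdot\nu\ne0$. If, in addition, $m(q(t))$ has an essential right limit $\mu_0$ at $t_0$, then $\mu_0=m^\pm(q(t_0))$ when $\pm v\cdot\nu>0$. The same holds on the left, with $-v$ in place of $v$.
\end{enumerate}
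\end{lem}

\begin{proof}
\ref{it:count} Let $c$ be the Lipschitz constant. Cover $A$ by balls $B(x_i,r_i)$ with $r_i<\delta$ and $\sum r_i^{d-1}\le C(\Ha^{d-1}(A)+\delta)$, and set $f_\delta:=\sum r_i^{-1}1_{B(x_i,2r_i)}$. Then $\int f_\delta\le C(\Ha^{d-1}(A)+\delta)$. A visit to $A$ at time $t_0$ contributes at least $1/c$ to $\int f_\delta(q(t))\dd t$ within $|t-t_0|\le\delta/c$. So the number of visits is at most $c\liminf_{\delta\to0}\int f_\delta(q(t))\dd t$, and Fatou's lemma gives the claim.

\ref{it:side} By \ref{it:count}, a.e.~curve avoids any given $\Ha^{d-1}$-null set. It is therefore enough to work on one graph $\Sigma=\{h=0\}$, with $\nabla h$ and $m^\pm_\Sigma$ in place of $\nu$ and $m^\pm$. The function $\delta^{-1}\Leb\{t\mid|h(q(t))|<\delta\}$ has $\eta$-integral at most $C$. It tends to $+\infty$ on a curve for which $h\circ q$ has a zero with a vanishing one-sided derivative. By Fatou's lemma such curves are negligible.

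Let $\Omega$ be a ball containing a neighborhood of the closure of the union of all curves. Choose continuous $f_n$ on $\R^d$ with $\|m_\Sigma^+-f_n\|_{L^1(\Sigma\cap\Omega)}\le2^{-n}$, and set
\[
Y_n(q):=\liminf_{\delta\to0}\frac1\delta\int_{\{0<h(q(t))<\delta\}}|m(q(t))-f_n(q(t))|\dd t.
\]
By \eqref{eq:trace}, $\int Y_n\dd\eta\le C2^{-n}$, so $Y_n\to0$ for a.e.~curve. Also $f_n\to m_\Sigma^+$ at $\Ha^{d-1}$-a.e.~point of $\Sigma\cap\Omega$, hence at all points where a.e.~curve meets $\Sigma$. If $v\cdot\nabla h>0$, then $0<h\circ q<\delta$ on $(t_0,t_0+\delta/C)$ for small $\delta$. Thus $|\mu_0-f_n(q(t_0))|\le CY_n(q)$, and $\mu_0=m_\Sigma^+(q(t_0))$. The other cases are symmetric.
\end{proof}

\section{The limit flow}\label{sec:flow}

Let a Hamiltonian $H(q,p,\mu)\in\R$ and a nonconservative force $Q(q,p,\mu)\in\R^d$ be smooth on a neighborhood of $\R^{2d}\times M$. No convexity is assumed in this section. Let $(m_\eps)$ be an area-strict regularization of a medium $m$. We write $z=(q,p)$ and denote by $\Phi_t^\eps$ the flow of
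\begin{equation}\label{eq:reg}
\dot q=H_p,\qquad\dot p=Q-H_q-\nabla m_\eps(q)^{\rm T}H_\mu,\qquad\text{evaluated at }(q,p,m_\eps(q)).
\end{equation}
We denote by $b(z)$ the right hand side of \eqref{eq:reg} with $m,\nabla m$ in place of $m_\eps,\nabla m_\eps$. The field $b$ does not contain the impulsive part of the force.

Until Cor.~\ref{cor:local} we assume that
\begin{equation}\label{eq:supp}
H\text{ and }Q\text{ vanish for }z\text{ outside a closed ball }B.
\end{equation}
Then $B$ is invariant and nothing moves outside it. The divergence of \eqref{eq:reg} is $\dv_pQ$, so
\begin{equation}\label{eq:compr}
(\Phi^\eps_t)_\#\Leb\le e^{c_Q|t|}\Leb,\qquad c_Q:=\sup|\dv_pQ|.
\end{equation}

\subsection{Broken trajectories}

For $q\in J$ set $v^\pm:=\nu\cdot H_p(q,p,m^\pm)$. The state $(q,p,m^\pm)$ is \emph{outgoing} if $\pm v^\pm>0$ and \emph{incoming} if $\pm v^\pm<0$. The \emph{layer system} at $q$, in which $q$ is frozen, is
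\begin{equation}\label{eq:layer}
\frac{\mathrm{d}s}{\mathrm{d}\theta}=\nu\cdot H_p(q,p,m^s),\qquad\frac{\mathrm{d}p}{\mathrm{d}\theta}=-\bigl([m]\cdot H_\mu(q,p,m^s)\bigr)\nu.
\end{equation}
It conserves $H(q,p,m^s)$ and the part of $p$ orthogonal to $\nu$. The orbit of an incoming state enters the strip $0\le s\le1$. If it reaches an outgoing state without leaving the strip, we call this state its image under the \emph{impact map} $\Sc$. The image is unique, because the orbit leaves the strip immediately afterwards. The partial map $\Sc$ is Borel, since its graph is $\sigma$-compact in the variables $q,p,m^\pm,\nu$.

\begin{defn}\label{def:broken}
A \emph{broken trajectory} on $[0,T]$ is a right-continuous curve $(q,p,\mu)$, with $q$ continuous, such that:
\begin{enumerate}
\item The \emph{impact times} $\{t\mid q(t)\in J\}$ form a finite subset of $(0,T)$.
\item On each complementary interval the curve is Lipschitz, and $\mu=m(q)$, $\dot z=b(z)$ a.e.
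\item At each impact time the left limit is incoming, and the right limit is its image under $\Sc$.
\end{enumerate}
Its \emph{completed graph} is the closure of $\{(t,z(t))\}$ together with the arcs of \eqref{eq:layer} described at the impact times. An \emph{ensemble} is a finite Borel measure $\eta$ on the Skorokhod space of paths, concentrated on broken trajectories, such that $z(t)_\#\eta\le C\Leb$ for $0\le t<T$.
\end{defn}

Since $z$ determines $\mu$, we often omit $\mu$.

\subsection{Limits of regularized trajectories}\label{sec:limits}

In this subsection the medium need not have finite area. Fix $T>0$. Let $\Gamma$ be the set of Lipschitz curves
\[
\gamma=(\tau,z,\mu,W):[0,\infty)\to[0,T]\times B\times M\times\R^{N\times d}
\]
with $\tau(0)=0$ and $W(0)=0$, such that $\xi:=(\tau',W')$ satisfies $\tau'\ge0$, $|\xi|\le1$ and
\begin{equation}\label{eq:Gamma}
q'=H_p\tau',\qquad p'=(Q-H_q)\tau'-W'^{\rm T}H_\mu,\qquad\mu'=W'H_p.
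\end{equation}
The coefficients are evaluated at $(z,\mu)$, and a prime denotes the derivative in the parameter $\sigma$. These curves are equi-Lipschitz, the equations are linear in the derivatives and the constraints are convex. Hence $\Gamma$ is compact for locally uniform convergence.

Given a solution of \eqref{eq:reg} on $[0,T]$, put $\tau=t$, $\mu=m_\eps(q)$ and $W=\int_0^t\nabla m_\eps(q)\dd t$. Parametrize it by $\mathrm{d}\sigma=\sqrt{1+|\nabla m_\eps(q)|^2}\dd t$ and keep it constant once $\tau=T$. This gives an element of $\Gamma$. Let $\eta_\eps$ be the image of $\Leb\res B$ under the map from initial data to these curves. Let $\eta$ be a weak limit of $\eta_\eps$ along some sequence $\eps\to0$.

Fix a ball $\Omega$ as in Thm.~\ref{thm:RS} containing the projection of $B$. By \eqref{eq:compr}, the parameter at which $\tau$ reaches $T$ has $\eta_\eps$-integral at most $C\int_\Omega\sqrt{1+|\nabla m_\eps|^2}\le C$. The open set $\{\tau(\sigma)<T\}$ therefore has $\eta$-measure at most $C/\sigma$. So $\tau$ reaches $T$ for $\eta$-a.e.~curve.

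\begin{lem}\label{lem:structure}
For $\eta$-a.e.~$\gamma$ and a.e.~$\sigma$ with $\xi(\sigma)\ne0$, one of the following holds:
\begin{align}
&q\notin J,\quad\mu=m(q),\quad W'=\nabla m(q)\,\tau';\label{eq:bulk}\\
&q\in J,\quad\mu=m^s(q)\text{ with }0\le s\le1,\quad\tau'=0,\quad W'=a\,[m]\otimes\nu\text{ with }a>0.\label{eq:wall}
\end{align}
\end{lem}

\begin{proof}
Let $e(q)$ be the unit vector in the direction of $(1,\nabla m(q))$ if $q\notin J$, and of $(0,[m]\otimes\nu)$ if $q\in J$. The limit in Thm.~\ref{thm:RS} can be written as $\int\phi(q,\mu,e(q))\dd\Theta$. Here $\Theta$ is a finite measure on $\overline\Omega\times M$, concentrated on
\[
\{(q,m(q))\mid q\notin J\}\cup\{(q,m^s(q))\mid q\in J,\ 0\le s\le1\}.
\]
Suppose that $\phi$ is also nonnegative and convex in $\xi$. Then $I_\phi(\gamma):=\int_0^\infty\phi(q,\mu,\xi)\dd\sigma$ is lower semicontinuous on $\Gamma$. By homogeneity and \eqref{eq:compr}, $\int I_\phi\dd\eta_\eps\le C\int_\Omega\phi(q,m_\eps,(1,\nabla m_\eps))\dd q$. Consequently
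\begin{equation}\label{eq:key}
\int I_\phi\dd\eta\le C\int\phi(q,\mu,e(q))\dd\Theta,
\end{equation}
with $C$ independent of $\phi$.

Let $\omega$ be the image of $|\xi|\dd\sigma\dd\eta$ under $(q,\mu)$. Taking $\phi=f(q,\mu)|\xi|$ with $f\ge0$ gives $\omega\le C\Theta$, which proves the statements on $\mu$. Next take $\phi=|\xi|-\tilde e(q,\mu)\cdot\xi$, with $\tilde e$ continuous and $|\tilde e|\le1$. We obtain
\[
\iint(|\xi|-e(q)\cdot\xi)\dd\sigma\dd\eta\le C\int(1-\tilde e\cdot e)\dd\Theta+\int|e-\tilde e|\dd\omega\le2C\|e-\tilde e\|_{L^1(\Theta)}.
\]
The right hand side can be made arbitrarily small. Hence $\xi=|\xi|e(q)$ almost everywhere, which gives the remaining statements.
\end{proof}

We now return to physical time. For $t<T$, let $(z,\mu)(t)$ be the value at the right end of the \emph{plateau} $\{\sigma\mid\tau(\sigma)=t\}$. This function is right-continuous, and its left limit is the value at the left end. At $t=T$ we use the left limit. By \eqref{eq:Gamma}, $q$ is uniformly Lipschitz in $t$, and $\dot q=H_p(z,\mu)$ a.e.

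\begin{lem}\label{lem:limit}
The measure $\eta$ has the following properties.
\begin{enumerate}
\item\label{it:cont} For a.e.~curve, $z$ is continuous at every time $t$ with $q(t)\notin J$.
\item\label{it:eval} For fixed $t<T$, both $z(t)$ and the compact set $\mathcal G_t:=\{(\tau,z)(\sigma)\mid\tau(\sigma)\le t\}$, with the Hausdorff distance, are continuous functions of $\gamma$ at $\eta$-a.e.~point. Moreover $z(t)_\#\eta\le e^{c_Qt}\Leb$.
\item\label{it:broken} Almost every curve is a broken trajectory on each compact time interval that contains finitely many impact times, all in its interior. The plateaus at these times describe the corresponding arcs of \eqref{eq:layer}.
\end{enumerate}
In particular, if $m$ has finite area, $\eta$ induces an ensemble.
\end{lem}

\begin{proof}
By \eqref{eq:bulk}, $\gamma$ is constant on every plateau with $q\notin J$. This is \ref{it:cont}.

The position $q(t)$ depends continuously on $\gamma$ among curves that reach $T$. Thus \eqref{eq:compr} gives $q(t)_\#\eta\le C\Leb$, and $\eta$ induces a test plan. For fixed $t$ we then have $q(t)\notin J$ almost surely, so $\gamma$ is constant on the plateau at $t$. If $\gamma_n\to\gamma$ and $t<T$, the right ends of the plateaus of $\gamma_n$ at $t$ are bounded and accumulate only on the plateau of $\gamma$. This proves the continuity in \ref{it:eval}, and the bound follows from \eqref{eq:compr}.

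Between impact times, \eqref{eq:bulk} gives $|\gamma'|\le C\tau'$. So $(z,\mu)$ is Lipschitz in $t$, and \eqref{eq:Gamma}, \eqref{eq:bulk} become $\mu=m(q)$, $\dot z=b(z)$. At an isolated impact time, Lem.~\ref{lem:plan}.\ref{it:side} says that the left limit is incoming and the right limit is outgoing. On the plateau that joins them, $q$ is constant and $W'=a[m]\otimes\nu$ with $a\ge0$. By \eqref{eq:Gamma}, $\mu=m^s$ and $(s,p)'$ is $a$ times the right hand side of \eqref{eq:layer}. By \eqref{eq:wall}, $a=0$ a.e.~where $s\notin[0,1]$, so $s$ cannot leave $[0,1]$. With $\theta=\int a\dd\sigma$, the plateau is thus an orbit of \eqref{eq:layer} inside the strip, from an incoming to an outgoing state. This proves \ref{it:broken}. The last assertion follows from Lem.~\ref{lem:plan}.\ref{it:count} with $A=J\cap\Omega$.
\end{proof}

\subsection{Uniqueness}

\begin{lem}\label{lem:marg}
Two ensembles $\eta_1,\eta_2$ with the same law of $z(0)$ have the same law of $z(t)$ for all $t<T$.
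\end{lem}

\begin{proof}
We may discard the constant trajectories outside $B$. Let $\rho_i(t,\cdot)$ be the density of $z(t)_\#\eta_i$. Set $w:=\rho_1-\rho_2$ for $0<t<T$ and $w:=0$ for $t<0$. We use the lemma only for media of finite area, and we assume this here and in Lem.~\ref{lem:det}.

Let $\alpha_i$ be the measure obtained by summing the Dirac masses at $(t,z(t-),\mu(t-))$ over the impact times and integrating against $\eta_i$. Define $\beta_i$ in the same way with right limits. These measures are finite by Lem.~\ref{lem:plan}.\ref{it:count}. For $\alpha:=\alpha_1-\alpha_2$ and $\beta:=\beta_1-\beta_2$ we have $\beta=\Sc_\#\alpha$, where $\Sc$ leaves $t$ unchanged. Hence
\begin{equation}\label{eq:contr}
t_\#|\beta|\le t_\#|\alpha|.
\end{equation}
Let $\alpha^\pm,\beta^\pm$ be the parts on which $\mu=m^\pm(q)$, regarded as measures on $S:=(-\infty,T)\times J\times\R^d$.

The field $\BB:=(1,b)$ is bounded and locally $BV$. The Hamiltonian terms cancel in the absolutely continuous part of its divergence, which is $\dv_pQ$. The singular part is concentrated on $S$ because $m$ has no Cantor part. Also $\Tr^\pm\BB=v^\pm$ on $S$. Integrating the derivative of a test function along each trajectory, and using the equality of the initial laws, we find on $(-\infty,T)\times\R^{2d}$
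\[
\dv(w\BB)=\beta^++\beta^--\alpha^+-\alpha^-.
\]
So Thm.~\ref{thm:ADM} applies.

To find the traces, take one of the graphs $\Sigma=\{h=0\}$ covering $J$, with $\nu=\nabla h/|\nabla h|$. The number of visits to $\Sigma\cup J$ is integrable by Lem.~\ref{lem:plan}.\ref{it:count}. We can therefore repeat the last computation on the time intervals where $h(q(t))>0$. On $\Sigma\cap J$, such an interval begins exactly at an outgoing state with $\mu=m^+$, and ends exactly at an incoming state with $\mu=m^+$. The side $h<0$ is analogous. By \eqref{eq:normal},
\[
\Tr^+(w\BB)\,\Ha^{2d}\res S=\beta^+-\alpha^+,\qquad\Tr^-(w\BB)\,\Ha^{2d}\res S=\alpha^--\beta^-.
\]
Now $\beta^\pm$ is concentrated on $\{\pm v^\pm>0\}$ and $\alpha^\pm$ on $\{\pm v^\pm<0\}$. Thus \eqref{eq:abs} reads
\[
\dv(|w|\BB)=|\beta^+|+|\beta^-|-|\alpha^+|-|\alpha^-|.
\]
Integrating in $z$ and using \eqref{eq:contr}, we get $\frac{\mathrm{d}}{\mathrm{d}t}\|w(t)\|_{L^1}\le0$ in distributions on $(-\infty,T)$. So $w=0$. Right-continuity of the trajectories extends the equality of the laws from a.e.~$t$ to every $t<T$.
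\end{proof}

\begin{lem}\label{lem:det}
Let $m$ have finite area. Under any ensemble $\eta$, the trajectory is almost surely a measurable function of $z(0)$.
\end{lem}

\begin{proof}
We argue as in \cite{Amb}. Disintegrate $\eta$ into probabilities $\eta_x$ according to $z(0)=x$. A trajectory is determined by its values at rational times. If the claim fails, there are hence a rational $t<T$, disjoint balls $A_1,A_2$, a number $c>0$ and a set $X$ of positive $z(0)_\#\eta$-measure on which $a_i(x):=\eta_x\{z(t)\in A_i\}\ge c$ for $i=1,2$. The measures
\[
\eta_i:=\frac{1_X(z(0))\,1_{A_i}(z(t))}{a_i(z(0))}\,\eta
\]
are nonzero ensembles with the same initial law, and with mutually singular laws at time $t$. This contradicts Lem.~\ref{lem:marg}, which we have proved for media of finite area.
\end{proof}

\subsection{Existence and stability of the flow}

\begin{thm}\label{thm:main}
Let $m$ be a medium of finite area, and let $H,Q$ satisfy \eqref{eq:supp}. There are measurable maps $\Phi_t:\R^{2d}\to\R^{2d}$, $t\in\R$, with the following properties.
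\begin{enumerate}
\item\label{it:m1} For each $T>0$ and a.e.~$z$, $t\mapsto\Phi_t(z)$ is a broken trajectory on $[0,T]$ starting at $z$. Every ensemble is concentrated on these trajectories.
\item\label{it:m2} For every area-strict regularization and every $t$, $\Phi^\eps_t\to\Phi_t$ in measure. For $t>0$, the graph of $\Phi^\eps_\cdot(z)$ over $[0,t]$ converges to the completed graph of $\Phi_\cdot(z)$ in the Hausdorff distance, in measure with respect to $z$.
\item\label{it:m3} For all $s,t$, $\Phi_{t+s}=\Phi_t\circ\Phi_s$ a.e.~and $(\Phi_t)_\#\Leb\le e^{c_Q|t|}\Leb$. If $Q=0$, then $\Phi_t$ preserves $\Leb$ and, almost everywhere, the energy $H(q,p,m(q))$.
\end{enumerate}
\end{thm}

\begin{proof}
Area-strict regularizations exist by Lem.~\ref{lem:embed}. Lem.~\ref{lem:limit} then gives an ensemble $\bar\eta$ with initial law $\Leb\res B$. By Lem.~\ref{lem:det} it defines $\Phi_t$ on $B$ for $0\le t\le T$, and we take the identity outside $B$. If $\eta$ is any other ensemble, Lem.~\ref{lem:det} applied to $\eta+\bar\eta$ shows that $\eta$ is concentrated on the same trajectories. In particular the definitions for different $T$ agree, and \ref{it:m1} holds. For negative times we use $-H,-Q$.

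Take any area-strict regularization, $0<t<T$, and any limit $\eta$ as in Sec.~\ref{sec:limits}. By \ref{it:m1} and Lem.~\ref{lem:limit}.\ref{it:broken}, $z(t)=\Phi_t(z(0))$ almost surely, and $\mathcal G_t$ is the completed graph of this trajectory. By Lem.~\ref{lem:limit}.\ref{it:eval}, the joint law of $(z(0),z(t),\mathcal G_t)$ under $\eta_\eps$ therefore converges to a measure carried by the graph of a function of $z(0)$. The first marginal does not depend on $\eps$. By Lusin's theorem, this is convergence in measure, and \ref{it:m2} follows.

The bound \eqref{eq:compr} passes to the limit. So do conservation of volume and of energy when $Q=0$, because $m_\eps\to m$ in $L^1_{\rm loc}$. By \eqref{eq:compr} and \ref{it:m2}, $\Phi_t^\eps\circ\Phi_s^\eps-\Phi_t\circ\Phi_s^\eps\to0$ in measure. By \eqref{eq:compr} and Lusin's theorem, $\Phi_t\circ\Phi_s^\eps\to\Phi_t\circ\Phi_s$ in measure. This gives the group law.
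\end{proof}

Without \eqref{eq:supp}, the only new phenomenon is escape to infinity.

\begin{cor}\label{cor:local}
Let $m$ be a medium of finite area, let $H,Q$ be smooth, and let $T>0$. There are a measurable set $D_T\subset\R^{2d}$ and, for a.e.~$z\in D_T$, a broken trajectory $\Phi_\cdot(z)$ on $[0,T]$, such that every ensemble is concentrated on these trajectories. For every area-strict regularization, the convergence in Thm.~\ref{thm:main}.\ref{it:m2} holds locally in measure on $D_T$ for $0\le t\le T$, while $\sup_{0\le t\le T}|\Phi_t^\eps(z)|\to\infty$ locally in measure outside $D_T$.

Suppose that, for one area-strict regularization, trajectories from bounded sets remain bounded on bounded intervals of $\R$, uniformly in $\eps$. Then all of Thm.~\ref{thm:main} holds, with local convergence in measure.
\end{cor}

\begin{proof}
Let $r_\eps(z)$ be the supremum in the statement, equal to $\infty$ in case of blow-up. Multiply $H$ and $Q$ by a cutoff equal to $1$ on $\{|z|\le R+1\}$. This does not change $\min(r_\eps,R)$. By Thm.~\ref{thm:main}.\ref{it:m2}, the latter converges in measure to a limit independent of the regularization. Since $R$ is arbitrary, $r_\eps\to r$ locally in measure, with values in $[0,\infty]$. Set $D_T:=\{r<\infty\}$. On $\{r<R\}$ the original and truncated regularized trajectories coincide outside a set of vanishing measure, and we define $\Phi$ there by the truncated system. The trajectories of an ensemble whose completed graphs lie in $\{|z|<R\}$ form an ensemble for the truncated system, so Thm.~\ref{thm:main}.\ref{it:m1} applies to them. Under the last assumption, one truncation serves for any given bounded set of data and times.
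\end{proof}

\begin{rem}\label{rem:stab}
\
\begin{enumerate}
\item The flow of Thm.~\ref{thm:main} depends continuously on the medium. Let $m_k$ and $m$ have finite area, with $m_k\to m$ in $L^1_{\rm loc}$ and $|(\Leb,Dm_k)|\to|(\Leb,Dm)|$ vaguely. Then the time $t$ maps converge in measure. Indeed, sufficiently fine mollifications of the $m_k$ form an area-strict regularization of $m$, and their time $t$ maps are as close as we wish to those of the $m_k$.
\item The condition $\int|\psi_\eps|\to1$ cannot be omitted from Lem.~\ref{lem:embed}. Let $\psi$ be a fixed even mollifier on $\R$ with vanishing second moment, and set $\Psi(x):=\int_{-\infty}^x\psi$. Then $0=\int x^2\psi=4\int_0^\infty x(1-\Psi)$, so $\max\Psi>1$. The potentials $\Psi(q/\eps)$ reflect the particles arriving from the left with energy in $(1,\max\Psi)$, whereas the unit step transmits them.
\end{enumerate}
\end{rem}

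\section{Snell's law and least action}\label{sec:action}

\subsection{The impact law of a Lagrangian system}

Consider a smooth control system $\dot q=f(q)+G(q)u$, $u\in\R^l$, with a smooth Lagrangian $L(q,u,\mu)$. We assume that $L$ is \emph{Tonelli} for $\mu$ near $M$: that is, $L_{uu}>0$ and $L$ is superlinear in $u$, locally uniformly in $(q,\mu)$. We take $Q=0$ and
\begin{equation}\label{eq:H}
H(q,p,\mu):=\max_u\{p\cdot(f(q)+G(q)u)-L(q,u,\mu)\}.
\end{equation}
Then $H$ is smooth. Up to the sign of $p$, \eqref{eq:reg} consists of the differential equations of the weak Pontryagin principle of \cite{FGBL}, with the control eliminated. The case $\dot q=u$ gives the Euler--Lagrange equations. Time-dependent and higher order Lagrangians are included by adding the time and the lower derivatives to the state.

We say that $L$ is \emph{affine in the medium} if it is affine in $\mu$. This is the situation when $\sum1_{E_i}(q)L_i(q,u)$ is regularized by smoothing the functions $1_{E_i}$.

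Let $(q,p,m^-)$ be incoming, and set
\[
K(s,\lambda):=H(q,p+\lambda\nu,m^s),\qquad E:=K(0,0).
\]
An outgoing state $(q,p+\lambda\nu,m^+)$ of energy $E$ is called \emph{refracted}. An outgoing state $(q,p+\lambda\nu,m^-)$ of energy $E$ is called \emph{reflected}. Since $K$ is convex in $\lambda$, there is at most one of each.

\begin{thm}\label{thm:snell}
Let $L$ be Tonelli and affine in the medium. Then $\Sc$ is defined at every incoming state. Its value is the refracted state if this exists, and the reflected state otherwise.
\end{thm}

\begin{proof}
The layer system is $\mathrm{d}s/\mathrm{d}\theta=K_\lambda$, $\mathrm{d}\lambda/\mathrm{d}\theta=-K_s$, with $K_\lambda(0,0)>0$. If $G^{\rm T}\nu=0$, then $K(s,\lambda)=K(s,0)+\lambda\,\nu\cdot f$. The orbit then crosses the strip with constant speed in $s$ and ends at the refracted state.

If $G^{\rm T}\nu\ne0$, then $K_{\lambda\lambda}>0$ and $K\to\infty$ as $|\lambda|\to\infty$, uniformly for $s\in[0,1]$. By \eqref{eq:H}, $K$ is a supremum of affine functions of $(s,\lambda)$, hence jointly convex. So $U(s):=\min_\lambda K(s,\lambda)$ is convex. We have $U(0)<E$, and therefore $K$ has no critical point on the level $E$. The refracted state exists if and only if $U(1)<E$.

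If $U(1)<E$, then $U<E$ on $[0,1]$ by convexity. The orbit follows the graph of the larger root of $K(s,\cdot)=E$ up to $s=1$. If $U(1)\ge E$, let $s_0\in(0,1]$ be the first point with $U(s_0)=E$. The graphs of the two roots over $[0,s_0]$ join into a compact arc without equilibria. The orbit runs along this arc to the smaller root at $s=0$, which is the reflected state.
\end{proof}

If the Hamiltonian is affine in the medium, $U$ is concave instead, and a barrier can appear inside the layer.

\begin{example}\label{ex:mirror}
Let $a>0$, and write the Euclidean plane in the Lipschitz coordinates $q$ given by $y=(q_1-a|q_2|,q_2)$. On $\{\pm q_2>0\}$, free motion has
\[
L^\pm=\tfrac12\bigl((u_1\mp au_2)^2+u_2^2\bigr),\qquad H^\pm=\tfrac12\bigl(p_1^2+(p_2\pm ap_1)^2\bigr).
\]
Let $m=1_{\{q_2>0\}}$. For $L=(1-\mu)L^-+\mu L^+$ the refracted state always exists. By Thm.~\ref{thm:snell}, the limit trajectories are straight lines in the coordinates $y$. For $H=(1-\mu)H^-+\mu H^+$, conservation of $H$ along \eqref{eq:layer} gives
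\[
(\mathrm{d}s/\mathrm{d}\theta)^2=v^2-4s(1-s)a^2p_1^2,
\]
where $(p_1,v)$ is the incoming value of $\dot y$. If $0<v<a|p_1|$, the orbit turns back before $s=1/2$. The limit flow exists in this case too, but it reflects an open set of straight lines.
\end{example}

\subsection{Minimizers follow the flow}

Now let $\dot q=u$ and $\mathcal A[q]:=\int_0^TL(q,\dot q,m(q))\dd t$. A \emph{local minimizer} is a Lipschitz curve that minimizes $\mathcal A$ among uniformly close Lipschitz curves with the same end points. A single minimizer can slide along an interface or bend around a corner. The next theorem says that such behavior is negligible in phase space.

\begin{thm}\label{thm:action}
Let $m$ be a medium of finite area, and let $L$ be a first order Tonelli Lagrangian, affine in the medium. Let $\eta$ be a finite measure on uniformly bounded, uniformly Lipschitz local minimizers of $\mathcal A$. Assume that the image of $\mathrm{d}t\otimes\eta$ under $(t,q(t),\dot q(t))$ has bounded density. Then, for $\eta$-a.e.~curve, $(q,L_u(q,\dot q,m(q)))$ agrees for a.e.~$t$ with a trajectory of the flow of Cor.~\ref{cor:local}, and all its impacts are refractions.
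\end{thm}

\begin{proof}
The measure $\eta$ is a test plan, so a.e.~curve has finitely many impact times, all in $(0,T)$. Let $\Omega$ be a ball containing the $1$-neighborhoods of all the curves, and let $D^jm:=Dm\res J$.

\emph{Step 1: between impacts.} Fix a compact interval $I\subset[0,T]$ with rational ends, and let $\eta_I$ be the restriction of $\eta$ to the curves that avoid $J$ during $I$. Suppose that functions $R_\delta(t,x)\ge0$ satisfy
\[
\int_OR_\delta(t,x)\dd x\le C|D^jm|(O+B(0,C\delta))\quad\text{for all }t\text{ and all open }O.
\]
We claim that
\begin{equation}\label{eq:R}
\int_IR_\delta(t,q(t))\dd t\to0\quad\text{in }\eta_I\text{-measure as }\delta\to0.
\end{equation}
Given $\kappa>0$, take a compact $J'\subset J$ with $|D^jm|(\Omega\setminus J')<\kappa$. Take $r>0$ such that, outside a set of $\eta_I$-measure at most $\kappa$, the curves stay at distance greater than $r$ from $J'$ during $I$. Over the remaining curves, the integral of the left hand side of \eqref{eq:R} is at most $C\kappa$ for small $\delta$. This proves the claim.

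First apply \eqref{eq:R} to $R_\delta=|D^jm*\varrho_\delta|$, with $\varrho_\delta$ a standard mollifier. Along a subsequence and for $\eta_I$-a.e.~curve, $(m*\varrho_\delta)(q)\to m(q)$ in $L^1(I)$. The derivatives of these functions are bounded by $C$ up to an error tending to $0$ in $L^1(I)$. So $m(q)$ agrees a.e.~on $I$ with a $C$-Lipschitz function $\mu$.

Next let $\zeta\in C^1$ be supported in $I$, and take
\[
R_\delta(t,x)=\frac1\delta\Bigl|m(x+\delta\zeta(t))-m(x)-\int_0^\delta\nabla m(x+r\zeta(t))\zeta(t)\dd r\Bigr|.
\]
The required bound holds because a difference quotient of $m$ is an average of translates of $Dm\,\zeta(t)$. By \eqref{eq:R} and the $L^1$-continuity of translations of $\nabla m$,
\[
\delta^{-1}\bigl(m(q+\delta\zeta)-m(q)\bigr)\to\nabla m(q)\zeta\quad\text{in }L^1(I),
\]
along a subsequence and for $\eta_I$-a.e.~curve. Minimality now gives
\[
\int_I\bigl((L_q+\nabla m^{\rm T}L_\mu)\cdot\zeta+L_u\cdot\dot\zeta\bigr)\dd t\ge0.
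\]
Let $\pm\zeta$ run through a countable dense set. We find that $p:=L_u$ agrees a.e.~on $I$ with a $C$-Lipschitz function, and that $\dot p=L_q+\nabla m^{\rm T}L_\mu$. By the Legendre transform this is $\dot z=b(z)$. The constants do not depend on $I$, so $(z,\mu)$ is Lipschitz on each interval between impacts. By Lem.~\ref{lem:plan}.\ref{it:side}, its left limits at impacts are incoming and its right limits are outgoing.

\emph{Step 2: at an impact.} Let $q_0=q(t_0)\in J$, with velocities $u_1$ before and $u_2$ after. Let $m_0$ be the two-valued limit in \eqref{eq:blow}. For $|r|<1$ and $y\in\R^d$, let $\ell$ be the polygonal path on $[-1,1]$ with vertices $(-1,-u_1)$, $(r,y)$, $(1,u_2)$, and set
\[
A(r,y):=\int_{-1}^1L(q_0,\dot\ell,m_0(\ell))\dd t.
\]
This function is continuous, because $u_i\cdot\nu\ne0$. The action of $q$ on $[t_0-\delta,t_0+\delta]$ is $\delta A(0,0)+o(\delta)$. Replace this piece by the polygonal path with the same end points and with vertex $(t_0+\delta r,q_0+\delta y)$. At each interior time, the rescaled position on this path is an invertible affine function of $y$. By \eqref{eq:blow} and dominated convergence, its action divided by $\delta$ thus tends to $A(r,y)$ in $L^1_{\rm loc}(\mathrm{d}y)$. Minimality and continuity give $A\ge A(0,0)$.

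If $-u_1$ and $u_2$ were on the same side of $\nu^\perp$, then $u_1\ne u_2$, and the straight segment would have smaller action by strict convexity. So the curve crosses, say from $m^-$ to $m^+$. For $y\perp\nu$,
\[
A(r,y)=(1+r)L\Bigl(q_0,\frac{y+u_1}{1+r},m^-\Bigr)+(1-r)L\Bigl(q_0,\frac{u_2-y}{1-r},m^+\Bigr).
\]
Differentiating at $(0,0)$ in $y$ and in $r$ shows that the jump of $p$ is parallel to $\nu$ and that the energy does not jump. The right limit is therefore the refracted state, which is the value of $\Sc$ by Thm.~\ref{thm:snell}.

\emph{Step 3.} We have shown that a.e.~curve lifts to a broken trajectory. Since $\det L_{uu}$ is bounded below on compact sets, $z(t)_\#\eta\le C\Leb$ for a.e.~$t$, and by right-continuity for all $t<T$. The lifts form an ensemble, and Cor.~\ref{cor:local} concludes the proof.
\end{proof}

\section{Interfaces of infinite area}\label{sec:sharp}

The compactness in Sec.~\ref{sec:limits} needs only bounded variation. One could therefore hope to allow infinite area, provided that most of the jumps are very small. We show that no such condition suffices. As in Depauw's example \cite{Dep}, finer and finer structures accumulate on one hypersurface. Here each of them is a corrugated interface that deflects a particle by a small, essentially random angle.

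Let $d=2$, $H=\frac12|p|^2+\mu$, $Q=0$, and let $M\supset[-1,0]$ be a compact interval. Given $a_k>0$ with $\sum_{k\ge1}a_k\le1$, set $\delta_k:=2^{-k-1}$ and
\begin{equation}\label{eq:V}
V(q):=-\sum_{k\ge1}a_k1_{\{q_2>3\delta_k+\frac1{2n_k}\sin(n_kq_1)\}},\qquad n_k>1/\delta_k.
\end{equation}
This is a medium with $\nabla V=0$. Its $k$-th interface lies inside the slab $2\delta_k<q_2<4\delta_k$ and has slope at most $1/2$. The line $q_2=0$ does not meet $J$.

On a horizontal line we use the states
\[
X:=\{x=(y,p)\in\R\times\R^2\mid|p_1|\le p_2,\ p_2\ge1\},
\]
the flux measure $\varpi:=p_2\dd y\dd p$ and the slope $\varkappa:=p_1/p_2$. A particle that enters the $k$-th slab from below in a state of $X$ meets the interface once, transversally. It is refracted to $p+\lambda\nu$, where $\nu$ is the upward normal, $\lambda>0$ and $|p+\lambda\nu|^2=|p|^2+2a_k$. It leaves the slab in a state $F_k^n(x)\in X$, where $n=n_k$. The map $F_k^n$ is injective. It preserves $\varpi$, because free motion preserves flux, and flux on the interface is the product of arc length, tangential momentum and energy. So $U_k^ng:=g\circ F_k^n$ is a contraction of $L^2(\varpi)$.

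The phase $\vartheta=nq_1$ of the impact point solves
\[
\vartheta-\tfrac\varkappa2\sin\vartheta=\varphi,\qquad\varphi=n(y+\delta_k\varkappa).
\]
Regard $\varphi$ as a free parameter. The refracted momentum $p_k'(\varphi,p)$ and its slope $\varkappa_k'(\varphi,p)$ are then $2\pi$-periodic and real analytic in $\varphi$. The slope is not constant in $\varphi$, since different normals give different momenta of equal length. Define
\[
F_{k,\varphi}(x):=(y+\delta_k(\varkappa+\varkappa_k'),p_k'),\qquad P_kg:=\frac1{2\pi}\int_0^{2\pi}g\circ F_{k,\varphi}\dd\varphi.
\]
We have $F_k^n(x)=F_{k,n(y+\delta_k\varkappa)}(x)+O(1/n)$. The convergence in the next lemma is an instance of velocity averaging \cite{GLPS}.

\begin{lem}\label{lem:P}
Each $P_k$ is a contraction of $L^2(\varpi)$, and $P_k^*\to{\rm Id}$ strongly as $k\to\infty$. For every $g\in L^2(\varpi)$, $P_{k+1}U_k^ng\to P_{k+1}P_kg$ in norm as $n\to\infty$.
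\end{lem}

\begin{proof}
Let $g\in C_c(X)$, and apply Fej\'er's theorem to $\varphi\mapsto g\circ F_{k,\varphi}$. Up to an arbitrarily small error in $L^2$ for large $n$, the function $U_k^ng-P_kg$ is a fixed finite sum of terms
\[
c(x)e^{ijn(y+\delta_k\varkappa)},\qquad c\in C_c(X),\quad j\in\mathbb Z\setminus\{0\}.
\]
These terms tend weakly to $0$. So $U_k^ng\rightharpoonup P_kg$, and $P_k$ is a contraction. The image of such a term under $P_{k+1}$ has modulus
\[
\frac1{2\pi}\Bigl|\int_0^{2\pi}c(F_{k+1,\varphi}(x))\,e^{ijn(\delta_k+\delta_{k+1})\varkappa'_{k+1}(\varphi,p)}\dd\varphi\Bigr|.
\]
The phase is analytic and not constant, so this tends to $0$ for each $x$ by the Riemann--Lebesgue lemma. It is bounded and has bounded support, uniformly in $n$, so it tends to $0$ in $L^2$. Density gives the last assertion for all $g$. Finally, $P_k\to{\rm Id}$ strongly because $a_k,\delta_k\to0$, and $\|P_k^*g-g\|^2\le2\|g\|^2-2\operatorname{Re}\langle g,P_kg\rangle\to0$.
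\end{proof}

\begin{thm}\label{thm:sharp}
For all $a_k>0$ with $\sum a_k\le1$ there are integers $n_k$ such that the potential \eqref{eq:V} has the following property. For no area-strict regularization of $V$ and no sequence $\eps_j\to0$ do the maps $\Phi_3^{\eps_j}$ converge locally in measure.
\end{thm}

\begin{proof}
Set
\[
Z:=\{|q_1|<1,\ -1<q_2<0,\ |p_1|<p_2,\ 1<p_2<2\},\qquad X_0:=X\cap\{|y|\le4,\ |p|\le4\}.
\]
Fix $\kappa>0$ with $4\kappa\,\varpi(X_0)^{1/2}<\Leb(Z)$. Divide $[-1,1]$ into $r$ equal intervals. Let $g_0:X\to\R^r$ vanish outside $X_0$ and equal the $j$-th basis vector where $x\in X_0$ and $\varkappa$ lies in the $j$-th interval. Then $|P_1g_0(x)|^2$ is at most the largest probability that $\varkappa_1'(\cdot,p)$ falls in one interval. This tends to $0$ as $r\to\infty$. By dominated convergence we can fix $r$ with $\|P_1g_0\|<\kappa$. By Lem.~\ref{lem:P} we can then choose $n_1,n_2,\dots$ successively so that
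\begin{equation}\label{eq:small}
\|P_{k+1}g_k\|<\kappa\quad\text{for all }k,\qquad\text{where }g_k:=U_k^{n_k}g_{k-1}.
\end{equation}

Suppose that $\Phi_3^{\eps_j}$ converges in measure on $Z$. By conservation of energy, the regularized trajectories from $Z$ stay in a fixed ball up to time $T=4$, and we truncate $H$ outside a larger ball. Along a subsequence take a limit measure as in Sec.~\ref{sec:limits}, and let $\eta$ be its restriction to $z(0)\in Z$. By our supposition, $z(3)$ is almost surely a function of $z(0)$.

By Lem.~\ref{lem:plan}.\ref{it:count}, a.e.~curve meets each interface finitely often. By Lem.~\ref{lem:limit}, it is a broken trajectory away from $q_2=0$, and $z$ is continuous when $q_2=0$. So it moves freely until it reaches this line, at a time $t_\infty$ and in a state $x_\infty$ in the interior of $X$. It then enters $\{q_2>0\}$ and is refracted once by each interface. It crosses the level $q_2=4\delta_k$ once, at a time $t_k<2$ and in a state $x_k\in X_0$, and
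\[
x_k=F_k^{n_k}(x_{k+1}),\qquad(t_k,x_k)\to(t_\infty,x_\infty).
\]
The motion near this level is free and $z(t)_\#\eta\le\Leb$. Hence the law of $(t_k,x_k)$ is at most $\mathrm{d}t\otimes\varpi$.

Now $(t_\infty,x_\infty)$ determines $z(0)$, and $z(3)$ determines $x_1$. So the unit vector $g_0(x_1)$ is a function of $(t_\infty,x_\infty)$. Approximating this function, we find a continuous $f(t,x)\in\R^r$, with nonnegative components and $|f|\le1$, such that $\int g_0(x_1)\cdot f(t_\infty,x_\infty)\dd\eta\ge\frac12\Leb(Z)$. Put $f_t:=1_{X_0}f(t,\cdot)$. Since $g_0(x_1)=g_k(x_{k+1})$,
\[
\tfrac12\Leb(Z)\le\lim_k\int g_k(x_{k+1})\cdot f(t_{k+1},x_{k+1})\dd\eta\le\limsup_k\int_0^2\langle g_k,f_t\rangle\dd t.
\]
By \eqref{eq:small},
\[
\langle g_k,f_t\rangle\le\kappa\|f_t\|+\|g_0\|\,\|f_t-P_{k+1}^*f_t\|,
\]
and the last term tends to $0$ boundedly by Lem.~\ref{lem:P}. Thus $\frac12\Leb(Z)\le2\kappa\,\varpi(X_0)^{1/2}$, contrary to the choice of $\kappa$.
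\end{proof}

Given any weight $\chi\ge0$ with $\chi(0^+)=0$, we can choose the $a_k$ with $\sum\chi(a_k)<\infty$. Hence finite area cannot be replaced in Thm.~\ref{thm:main} by local finiteness of $\chi(|[m]|)\,\Ha^{d-1}\res J$.

\section{Examples and applications}\label{sec:ex}

\subsection{Rays in granular media}

Let $M$ be a compact convex set of positive definite matrices and $L=\frac12u\cdot\mu u$. A medium is then a discontinuous Riemannian metric. For instance, it can be constant on each of countably many grains that partition $\R^d$ and have locally summable perimeters. Conservation of energy bounds the regularized trajectories, so Cor.~\ref{cor:local} applies globally. Every such metric of finite area has an almost everywhere geodesic flow that preserves Liouville measure. This flow is the limit of the geodesic flows of the mollified metrics, it obeys Snell's law, and Thm.~\ref{thm:action} holds for it. By Example~\ref{ex:mirror}, mollifying the inverse metric can give a different flow.

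\subsection{Pendulum with variable length and discontinuous damping}

For unit mass, the wrapping pendulum of \cite{FGBL} has $m=1_{\{\theta<\theta_0\}}$, length $\Lambda=L_2+\mu L_1$ and
\[
H=\frac{p^2}{2\Lambda^2}-g\Lambda\cos\theta-g(1-\mu)L_1\cos\theta_0.
\]
Here $\theta$ is the angle, and $M$ is a neighborhood of $[0,1]$ on which $\Lambda>0$. The energy bounds the trajectories, so the generalized solutions have a global limit flow. At $\theta=\theta_0$ the potential does not depend on $\mu$. The layer system therefore conserves $p/\Lambda=\Lambda\dot\theta$, and its orbits cross the strip. When the string shortens, the angular velocity is multiplied by $(L_1+L_2)/L_2$. A piecewise constant damping coefficient $\beta$ can be added as a second component of the medium, with $Q=-2\beta p$. It does not affect the impact law, because $Q$ does not enter \eqref{eq:layer}.

\subsection{Pais--Uhlenbeck oscillator with switched frequencies}

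Take the state $(t,x,\dot x)$, the control $u=\ddot x$ and
\[
L=\tfrac12(u^2-\mu_1\dot x^2+\mu_2x^2),\qquad m=(\omega_1^2+\omega_2^2,\ \omega_1^2\omega_2^2).
\]
Cor.~\ref{cor:local} and Thm.~\ref{thm:snell} allow the frequencies to switch across the boundary of any set of locally finite perimeter in the variables $(t,x,\dot x)$. For a switch at a fixed time, as in \cite{FGBL}, we have $G^{\rm T}\nu=0$, and only the momentum conjugate to $t$ jumps. Thus $\ddot x$ and $x^{(3)}+(\omega_1^2+\omega_2^2)\dot x$ are continuous in the limit.

\section{Conclusions}

For media of finite area, the generalized equations of motion have a classical content that is the same for all area-strict regularizations. Embedding a Tonelli Lagrangian that is affine in the medium gives Snell's law and, in the first order case, a flow that carries almost all minimizers in the sense of Thm.~\ref{thm:action}. Each of three departures from this setting can destroy the conclusion: a mollifier that overshoots, an interpolation of Hamiltonians in place of Lagrangians, and a jump set of infinite area.

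All our convergence statements hold in measure, and they say nothing about exceptional initial data such as those that hit a corner. Thm.~\ref{thm:action} does not assert that the trajectories of the flow minimize the action. Media with a Cantor part and Dirac potentials are not covered.

\begin{thebibliography}{99}

\bibitem{Amb} Ambrosio, L., Transport equation and Cauchy problem for $BV$ vector fields, Invent. Math. 158 (2004), 227--260.

\bibitem{ACM} Ambrosio, L., Crippa, G., Maniglia, S., Traces and fine properties of a $BD$ class of vector fields and applications, Ann. Fac. Sci. Toulouse Math. 14 (2005), 527--561.

\bibitem{ADM} Ambrosio, L., De Lellis, C., Mal\'y, J., On the chain rule for the divergence of $BV$-like vector fields: applications, partial results, open problems, Contemp. Math. 446 (2007), 31--67.

\bibitem{AFP} Ambrosio, L., Fusco, N., Pallara, D., \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

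\bibitem{AGS} Ambrosio, L., Gigli, N., Savar\'e, G., Calculus and heat flow in metric measure spaces and applications to spaces with Ricci bounds from below, Invent. Math. 195 (2014), 289--391.

\bibitem{BBN} Bayen, T., Bouali, A., Nacry, F., Hybrid maximum principle for regional optimal control problems with nonsmooth interfaces, preprint, 2024.

\bibitem{BiGu} Bianchini, S., Gusev, N.A., Steady nearly incompressible vector fields in 2D: chain rule and renormalization, arXiv:1408.2932.

\bibitem{Bou} Bouchut, F., Renormalized solutions to the Vlasov equation with coefficients of bounded variation, Arch. Ration. Mech. Anal. 157 (2001), 75--90.

\bibitem{BrRa} Bressan, A., Rampazzo, F., On differential systems with vector-valued impulsive controls, Boll. Un. Mat. Ital. B (7) 2 (1988), 641--656.

\bibitem{ChJa} Champagnat, N., Jabin, P.-E., Well-posedness in any dimension for Hamiltonian flows with non $BV$ force terms, arXiv:0904.1119.

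\bibitem{Dep} Depauw, N., Non unicit\'e des solutions born\'ees pour un champ de vecteurs $BV$ en dehors d'un hyperplan, C. R. Math. Acad. Sci. Paris 337 (2003), 249--252.

\bibitem{DPL} DiPerna, R.J., Lions, P.-L., Ordinary differential equations, transport theory and Sobolev spaces, Invent. Math. 98 (1989), 511--547.

\bibitem{FGBL} Frederico, G.S.F., Giordano, P., Bryzgalov, A.A., Lazo, M.J., Calculus of variations and optimal control for generalized functions, arXiv:2011.09660.

\bibitem{Fug} Fuglede, B., Extremal length and functional completion, Acta Math. 98 (1957), 171--219.

\bibitem{GhGo} Ghisi, M., Gobbino, M., Billiards, refraction, and blow-up for Kirchhoff equations, arXiv:2609.14502.

\bibitem{GLPS} Golse, F., Lions, P.-L., Perthame, B., Sentis, R., Regularity of the moments of the solution of a transport equation, J. Funct. Anal. 76 (1988), 110--125.

\bibitem{HaTr} Haberkorn, T., Tr\'elat, E., Convergence results for smooth regularizations of hybrid nonlinear optimal control problems, SIAM J. Control Optim. 49 (2011), 1498--1522.

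\bibitem{Jab} Jabin, P.-E., Differential equations with singular fields, arXiv:1003.5845.

\bibitem{KOSV} Kunzinger, M., Oberguggenberger, M., Steinbauer, R., Vickers, J.A., Generalized flows and singular ODEs on differentiable manifolds, Acta Appl. Math. 80 (2004), 221--241.

\bibitem{Mar} Marsden, J.E., Generalized Hamiltonian mechanics, Arch. Ration. Mech. Anal. 28 (1968), 323--361.

\bibitem{RRT} Rapoport, A., Rom-Kedar, V., Turaev, D., Approximating multi-dimensional Hamiltonian flows by billiards, Comm. Math. Phys. 272 (2007), 567--600.

\bibitem{RiSh} Rindler, F., Shaw, G., Strictly continuous extension of functionals with linear growth to the space $BV$, Q. J. Math. 66 (2015), 953--978; arXiv:1312.4554.

\bibitem{TaoJin} Tao, M., Jin, S., Accurate and efficient simulations of Hamiltonian mechanical systems with discontinuous potentials, arXiv:2101.11018.

\bibitem{Tul} Tulczyjew, W.M., Hamiltonian systems with discontinuities, arXiv:math-ph/0604016.

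\end{thebibliography}
\end{document}
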